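\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On optimal relaxed mean-field controls with a Markov state process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the relaxed control of a mean-field stochastic differential equation whose drift and diffusion coefficient are both controlled. For bounded continuous data and a compact action space, we prove that there is an optimal relaxed feedback control whose state is a Markov process in its natural filtration. No Lipschitz, convexity, ellipticity or uniqueness assumption is made. The optimal laws can be chosen consistently over all initial conditions, so that they form a nonlinear Markov process in the sense of McKean. They are strong Markov if the diffusion is uniformly elliptic, and an example shows that this can fail otherwise. Under a convexity condition the feedback is strict. The main tool is a selection theorem: every nonempty compact set of laws of continuous processes, with common one-dimensional marginals and closed under Markov concatenation, contains a Markov law.
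\end{abstract}

\section{Introduction}

The systems considered in this paper are described by a controlled mean-field stochastic differential equation (MFSDE)
\[
dX_t=b(t,X_t,m_t,u_t)\,dt+\sigma(t,X_t,m_t,u_t)\,dW_t,\qquad m_t=\text{law of }X_t .
\]
Such an equation represents one member of a large population of interacting particles \cite{Sz}. The coefficients and the cost depend on $m_t$. An optimal control therefore need not remain optimal after conditioning on the past of the state, and there is no Bellman principle on $\R^d$.

Without convexity, optimal controls are sought among relaxed, that is measure valued, controls. Bahlali, Mezerdi and Mezerdi \cite[Theorem 2.14]{BMM} proved that an optimal relaxed control exists for a compact action space and bounded Lipschitz coefficients depending on $m_t$ through finitely many expectations. Lacker \cite{La} obtained existence for continuous coefficients with general dependence on the law and unbounded actions. He also showed that, under convexity, the control can be taken to be a function of $(t,X_t)$. Existence and feedback representations with a common noise are studied in \cite{DPT,LSZ}.

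For problems without mean-field terms more is known. Krylov's selection method \cite{Kr73} yields an optimal control whose \emph{state is a Markov process} \cite{EKNJ,HL}. That method rests on the stability of optimality under conditioning, which is lost here. A feedback representation is not a substitute. As stressed in \cite[Remark 2.6]{La}, the state of a feedback control need not be Markov unless the closed-loop equation is well posed. The feedback is only measurable, and for measurable coefficients even uniform ellipticity does not ensure well-posedness \cite{Na}.

Our aim is to obtain the Markov property in the mean-field setting. For bounded continuous data and a compact action space, Theorem \ref{main} gives an optimal relaxed feedback control with a Markov state. The optimal laws can be chosen consistently in the initial condition, and they are strong Markov under uniform ellipticity. This strengthens the conclusion of \cite[Theorem 2.14]{BMM} under weaker hypotheses. The sliding and strict controls of \cite{BMM} inherit the same properties. In fact, for Borel coefficients, \emph{every} relaxed control with integrable drift and covariance can be replaced by a feedback control with a Markov state and the same marginals and cost (Theorem \ref{mimic}). This also strengthens \cite[Theorems 2.2 and 2.3]{La}.

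The underlying problem is to construct a Markov process with prescribed generator and marginals. The mimicking theorems \cite{Gy,BS} and the superposition principle \cite{Fi,Tr} give a solution of the martingale problem, but not its Markov property. The Markov constructions known to us need more structure: dimension one \cite{Ke,BJ}, a Gaussian regularization of the marginals \cite{PRS}, finite entropy with respect to a reference law \cite{ABG}, or an extremality property of the marginal flow \cite{Bo,RR}. Theorem \ref{select} needs none of these.

The operation of making a law Markov at chosen times is taken from \cite{Ke,BJ}, where the passage to the limit relies on the order of the real line. We pass instead to a minimal compact set closed under concatenation, prove that laws which are almost Markov uniformly in time are dense in it, and apply Baire's theorem. Combining minimal sets with points of continuity is a classical device in topological dynamics and fixed point theory, see \cite{Nam}.

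\section{Existence of optimal relaxed controls with a Markov state}

\subsection{Controlled mean-field equations}

Let $\A$ be a compact metric space. For a Polish space $S$, let $\PP(S)$ be the set of probability measures on $S$ with the weak topology. Given an initial condition $(s,\zeta)\in[0,T]\times\PP(\R^d)$, the state equation and the cost of a strict control $u$ are
\begin{gather}
dX_t=b(t,X_t,m_t,u_t)\,dt+\sigma(t,X_t,m_t,u_t)\,dW_t,\qquad m_s=\zeta,\label{sde}\\
J(u)=E\Big[\int_s^Th(t,X_t,m_t,u_t)\,dt+g(X_T,m_T)\Big],\notag
\end{gather}
where $m_t$ is the law of $X_t$. Our assumptions are the following.

\medskip
$\mathbf{(H_1)}$ The functions $b$ and $\sigma$, defined on $[0,T]\times\R^d\times\PP(\R^d)\times\A$ with values in $\R^d$ and $\R^{d\times d}$, are bounded and continuous.

$\mathbf{(H_2)}$ The real functions $h$ on $[0,T]\times\R^d\times\PP(\R^d)\times\A$ and $g$ on $\R^d\times\PP(\R^d)$ are bounded and continuous.

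\medskip
The data of \cite{BMM}, which have the form $b(t,x,\int\Psi\,dm,a)$ with $\Psi$ bounded and continuous, satisfy these assumptions.

\subsection{The relaxed control problem}

For $f\in C_c^\infty(\R^d)$ put
\[
L^mf(t,x,a)=b(t,x,m,a)\cdot\nabla f(x)+\tfrac12\tr\big(\sigma\sigma^*(t,x,m,a)D^2f(x)\big).
\]

\begin{definition}\label{relaxed}
A \emph{relaxed control} with initial condition $(s,\zeta)$ consists of a filtered probability space, a progressively measurable $\PP(\A)$-valued process $\mu$, and a continuous adapted process $(X_t)_{s\le t\le T}$ with marginals $m_t$, such that $m_s=\zeta$ and
\[
f(X_t)-\int_s^t\!\!\int_\A L^{m_r}f(r,X_r,a)\,\mu_r(da)\,dr
\]
is a martingale for every $f\in C_c^\infty(\R^d)$. Its \emph{occupation measure} and its cost are
\begin{gather}
\pi(dt,dx,da)=E\big[\delta_{X_t}(dx)\,\mu_t(da)\big]\,dt,\notag\\
J=\int h(t,x,m_t,a)\,\pi(dt,dx,da)+\int g(x,m_T)\,m_T(dx).\label{cost}
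\end{gather}
It is \emph{optimal} if it minimizes $J$ among relaxed controls with the same initial condition.
\end{definition}

The state is part of the control, since no uniqueness is assumed. By \cite[Theorem IV-2]{EM}, the martingale condition means that, on an extension of the space,
\[
dX_t=\int_\A b(t,X_t,m_t,a)\,\mu_t(da)\,dt+\int_\A\sigma(t,X_t,m_t,a)\,M(da,dt),
\]
where $M$ is a vector of orthogonal continuous martingale measures with intensity $\mu_t(da)\,dt$. This is the model of \cite{BMM}. Strict controls correspond to $\mu_t=\delta_{u_t}$.

\subsubsection{Discussion on feedback controls and Markov states}

Write $\F_{r,t}$ for the $\sigma$-field generated by the path of $X$ on $[r,t]$.

\begin{definition}
A relaxed control is a \emph{feedback control} if $\mu_t=q(t,X_t,\cdot)$ for a Borel kernel $q$. The process $X$ is \emph{Markov} if
\[
E[\varphi(X_v)\mid\F_{s,t}]=E[\varphi(X_v)\mid X_t]
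\]
for all $s\le t\le v\le T$ and all bounded Borel $\varphi$. It is \emph{strong Markov} if, for every stopping time $\tau\le T$ of the filtration $(\F_{s,t+})_t$, the path $X_{\tau\vee\cdot}$ and $\F_{s,\tau+}$ are conditionally independent given $(\tau,X_\tau)$.
\end{definition}

\noindent\textbf{Example.} Take $d=1$, $T=3$, $\A=[-1,1]$, $dX_t=u_t\,dt$ and $X_0=0$. With $\rho(t)=\min(t,|t-2|)$, minimize
\[
J=\int_0^3\Big(E\big[(|X_t|-\rho(t))^2\big]+(EX_t)^2\Big)dt .
\]
Since $|X_t|\le3$, the data can be truncated so as to satisfy all the assumptions of \cite{BMM}, including convexity. The minimum is $0$. It is attained exactly when
\[
X_t=\xi_1\rho(t)\ \text{ on }[0,2],\qquad X_t=\xi_2\rho(t)\ \text{ on }[2,3],
\]
where $\xi_1,\xi_2$ are symmetric random signs with an arbitrary joint law. Three facts follow.

1) All these optimal states are driven by the same feedback $u_t=\rho'(t)\operatorname{sgn}X_t$. Only the one with independent signs is Markov.

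2) The optimal laws form a segment with end points $\xi_2=\pm\xi_1$. Successive minimization of a separating family of linear functionals of the path law, as in Krylov's method, selects an end point, hence a law which is not Markov.

3) No optimal state is strong Markov, because $\xi_1$ is $\F_{0,0+}$-measurable while $X_0=0$. The same kind of obstruction appears in the counterexamples of \cite{PRS}, where the Markov property refers to the right-continuous filtration.

\subsubsection{Markov laws with prescribed marginals}

In this part and the next the initial time is $0$, for ease of notation. Let $X$ be the canonical process on $\Omega=C([0,T];\R^d)$. If two laws $P,Q$ have the same marginal at time $s$, their \emph{concatenation} $P\otimes_sQ$ is the law which equals $P$ on $\F_{0,s}$, equals $Q$ on $\F_{s,T}$, and makes these $\sigma$-fields conditionally independent given $X_s$. It is enough that $Q$ be given on $\F_{s,T}$. For every $\F_{s,T}$-measurable $Y\in L^1(Q)$, conditional independence gives
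\begin{equation}\label{glue}
E_{P\otimes_sQ}[Y\mid\F_{r,t}]=E_Q[Y\mid\F_{s,t}],\qquad r\le s\le t.
\end{equation}

We call a set $K\subset\PP(\Omega)$ \emph{stable} if it is nonempty and compact, all its elements have the same marginals $(m_t)_{0\le t\le T}$, and $P\otimes_sQ\in K$ for all $P,Q\in K$ and $s\in[0,T]$.

\begin{theorem}\label{select}
Every stable set contains a law under which $X$ is Markov.
\end{theorem}

Finitely many concatenations make a law Markov at finitely many times. The difficulty is that the Markov property does not pass to weak limits, and that it is required at uncountably many times. We first quantify its failure and then prove three lemmas.

A \emph{test} is a pair $(\varphi,v)$, with $\varphi$ bounded and Borel on $\R^d$ and $v\in[0,T]$. For $r\le t\le v$ define the defect
\[
\Delta_P(\varphi,v;r,t)=\big\|E_P[\varphi(X_v)\mid\F_{r,t}]-E_P[\varphi(X_v)\mid X_t]\big\|_{L^2(P)} .
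\]
It depends only on the restriction of $P$ to $\F_{r,v}$ and vanishes for $r=t$. By orthogonality,
\begin{equation}\label{pyth}
\Delta_P(\varphi,v;r,t)^2=\big\|E_P[\varphi(X_v)\mid\F_{r,t}]\big\|_{L^2(P)}^2-\big\|E_P[\varphi(X_v)\mid X_t]\big\|_{L^2(P)}^2,
\end{equation}
so it is nonincreasing in $r$. Since paths are continuous, the $\sigma$-fields $\F_{r',t}$ with $r'>r$ generate $\F_{r,t}$ when $r<t$. Martingale convergence then gives
\begin{equation}\label{lim}
\Delta_P(\varphi,v;r,t)=\lim_{r'\downarrow r}\Delta_P(\varphi,v;r',t),\qquad r<t.
\end{equation}
For $s\le v$ let $Q_{s,v}\varphi$ be a bounded Borel version of $x\mapsto E_Q[\varphi(X_v)\mid X_s=x]$. By \eqref{glue} and the tower property we have, for $r\le s$,
\begin{equation}\label{cases}
\Delta_{P\otimes_sQ}(\varphi,v;r,t)=
\begin{cases}
\Delta_P(\varphi,v;r,t)&\text{if }v\le s,\\
\Delta_P(Q_{s,v}\varphi,s;r,t)&\text{if }t\le s\le v,\\
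\Delta_Q(\varphi,v;s,t)&\text{if }s\le t.
\end{cases}
\end{equation}

\begin{lemma}\label{sep}
On a stable set $K$, the map $(P,Q)\mapsto P\otimes_sQ$ is continuous in each variable separately.
\end{lemma}

\begin{proof}
Let $P_n\to P$ in $K$ and $Q\in K$. Let $F$ and $G$ be bounded continuous functions of the path on $[0,s]$ and on $[s,T]$ respectively, and write $\psi(X_s)=E_Q[G\mid X_s]$. Then
\[
E_{P_n\otimes_sQ}[FG]=E_{P_n}[F\psi(X_s)].
\]
Replacing $\psi$ by $\chi\in C_b(\R^d)$ changes the right side by at most $\|F\|_\infty\|\psi-\chi\|_{L^1(m_s)}$. This bound is independent of $n$ and can be made arbitrarily small. Hence the right side tends to $E_P[F\psi(X_s)]=E_{P\otimes_sQ}[FG]$. The products $FG$ determine a law and $K$ is compact, so $P_n\otimes_sQ\to P\otimes_sQ$. For the second variable, exchange the roles of $F$ and $G$.
\end{proof}

For a stable set $Z$, a finite set $\T$ of tests and $\eps>0$, put
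\[
Z(\T,\eps)=\big\{P\in Z:\ \Delta_P(\varphi,v;0,t)\le\eps\ \text{ for all }(\varphi,v)\in\T\text{ and all }t\in[0,v]\big\}.
\]

\begin{lemma}\label{sweep}
The set $Z(\T,\eps)$ is not empty.
\end{lemma}

\begin{proof}
We work backwards in time. Call $(s,P)\in[0,T]\times Z$ \emph{good} if $\Delta_P(\varphi,v;s,t)\le\eps$ whenever $(\varphi,v)\in\T$ and $s\le t\le v$. Every pair $(T,P)$ is good, and we need a good pair with $s=0$. Say that $(s',P')$ \emph{extends} $(s,P)$ if $s'\le s$ and $P'=P$ on $\F_{s,T}$. This relation is reflexive and transitive.

\emph{Step 1. A good pair $(s,P)$ with $s>0$ has a good extension with $s'<s$.}
Put $P'=P\otimes_sP\in Z$. For each $(\varphi,v)\in\T$ with $v\ge s$, let $\psi=P_{s,v}\varphi$ and choose $\chi\in C_b(\R^d)$ with $\|\psi-\chi\|_{L^2(m_s)}\le\eps/2$. The paths are continuous and $\T$ is finite. So there is $s'\in[0,s)$ such that no test of $\T$ has its time in $[s',s)$ and, for each of the pairs $\psi,\chi$,
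\[
\|\psi(X_s)-\chi(X_t)\|_{L^2(P)}\le\eps,\qquad s'\le t\le s.
\]
The operator $E_P[\,\cdot\mid\F_{s',t}]-E_P[\,\cdot\mid X_t]$ is an orthogonal projection which annihilates $\chi(X_t)$. Thus \eqref{cases} gives
\[
\Delta_{P'}(\varphi,v;s',t)=\Delta_P(\psi,s;s',t)\le\eps,\qquad s'\le t\le s.
\]
For $s\le t\le v$ it gives $\Delta_{P'}(\varphi,v;s',t)=\Delta_P(\varphi,v;s,t)\le\eps$. Hence $(s',P')$ is good.

\emph{Step 2. A sequence of good pairs $(s_n,P_n)$, each extending the previous one, has a common good extension $(s,P)$ with $s=\lim s_n$.}
Let $P\in Z$ be a cluster point of $(P_n)$. Restriction to $[s_n,T]$ is continuous, and $P_k=P_n$ on $\F_{s_n,T}$ for $k\ge n$. Hence $P=P_n$ on $\F_{s_n,T}$. If $(\varphi,v)\in\T$ and $s<t\le v$, then $\Delta_P(\varphi,v;s_n,t)\le\eps$ for large $n$, and \eqref{lim} gives $\Delta_P(\varphi,v;s,t)\le\eps$. For $t=s$ the defect is zero.

\emph{Step 3.} We conclude as in the ordering principle of Brezis and Browder \cite{BB}. Start from any good pair $(s_1,P_1)$. Given $(s_n,P_n)$, let $i_n$ be the infimum of the times of its good extensions, and choose a good extension $(s_{n+1},P_{n+1})$ with $s_{n+1}\le i_n+1/n$. Let $(s,P)$ be given by Step 2. If $s>0$, Step 1 provides a good extension with time $s'<s$. It extends every $(s_n,P_n)$, so $s\le s_{n+1}\le s'+1/n$ for all $n$, which is absurd. Therefore $s=0$.
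\end{proof}

\begin{lemma}\label{dense}
If the stable set $Z$ has no proper stable subset, then every $Z(\T,\eps)$ is dense in $Z$.
\end{lemma}

\begin{proof}
Let $Z'$ be the intersection of the closures of all the sets $Z(\T,\eps)$. Any finite intersection of these sets contains another one, which is nonempty by Lemma \ref{sweep}. So $Z'$ is nonempty and compact. It suffices to show that $Z'$ is closed under concatenation, for then $Z'=Z$.

Fix $P,Q\in Z'$, $s\in[0,T]$, an open neighbourhood $U$ of $P\otimes_sQ$, and a pair $(\T,\eps)$. Since $Q\in Z'$, Lemma \ref{sep} gives $Q'\in Z(\T,\eps)$ with $P\otimes_sQ'\in U$. Having chosen $Q'$, define the finite set of tests
\[
\T'=\{(\varphi,v)\in\T:\ v\le s\}\cup\{(Q'_{s,v}\varphi,s):\ (\varphi,v)\in\T,\ v>s\}.
\]
Since $P\in Z'$, Lemma \ref{sep} gives $P'\in Z(\T',\eps)$ with $P'\otimes_sQ'\in U$. Apply \eqref{cases} to $P'\otimes_sQ'$, with $r=0$ and $(\varphi,v)\in\T$. In the first two cases the defect is at most $\eps$ by the choice of $P'$. In the third it equals
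\[
\Delta_{Q'}(\varphi,v;s,t)\le\Delta_{Q'}(\varphi,v;0,t)\le\eps .
\]
Thus $U$ meets $Z(\T,\eps)$. As $U$, $\T$ and $\eps$ are arbitrary, $P\otimes_sQ\in Z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
By compactness, the intersection of a chain of stable sets is stable. By Zorn's lemma the given set contains a minimal stable set $Z$.

Let $\Phi$ be a countable subset of $C_c(\R^d)$ which is dense for the uniform norm, and let $D=(\mathbb{Q}\cap[0,T])\cup\{T\}$. For $\varphi\in\Phi$ and $r<v$ in $D$ put
\[
N(P,t)=\big\|E_P[\varphi(X_v)\mid X_t]\big\|^2_{L^2(P)},\qquad
\overline N(P,t)=\big\|E_P[\varphi(X_v)\mid\F_{0,t}]\big\|^2_{L^2(P)},
\]
and
\[
\Theta_{\varphi,r,v}(P)=\inf_{r\le t\le v}N(P,t).
\]
We have
\[
N(P,t)=\sup_{\chi\in C_b(\R^d)}E_P\big[2\varphi(X_v)\chi(X_t)-\chi(X_t)^2\big],
\]
and each expectation is jointly continuous in $(P,t)$. So $N$ is jointly lower semicontinuous. As $[r,v]$ is compact, $\Theta_{\varphi,r,v}$ is lower semicontinuous. The same formula, with bounded continuous functions of the path on $[0,t]$ in place of $\chi(X_t)$, shows that $\overline N(\cdot,t)$ is lower semicontinuous.

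A bounded lower semicontinuous function on the compact metrizable space $Z$ is continuous at every point of a dense $G_\delta$ set. By Baire's theorem there is $P\in Z$ at which the restrictions to $Z$ of all the countably many functions $\Theta_{\varphi,r,v}$ are continuous. We show that $P$ is Markov.

Fix $\varphi,r,v$. By Lemma \ref{dense} there are $P_n\in Z(\{(\varphi,v)\},1/n)$ with $P_n\to P$. By \eqref{pyth},
\[
N(P_n,t)\ge\overline N(P_n,t)-n^{-2}\ge\overline N(P_n,r)-n^{-2},\qquad r\le t\le v.
\]
Consequently, for every $t\in[r,v]$,
\[
N(P,t)\ge\Theta_{\varphi,r,v}(P)=\lim_n\Theta_{\varphi,r,v}(P_n)\ge\liminf_n\overline N(P_n,r)\ge\overline N(P,r).
\]
Now fix any real $t\in(0,v]$ and let $r\uparrow t$ in $D$, with $r<t$. The $\sigma$-fields $\F_{0,r}$ generate $\F_{0,t}$, because paths are continuous. We obtain $N(P,t)\ge\overline N(P,t)$, which by \eqref{pyth} means that
\[
E_P[\varphi(X_v)\mid\F_{0,t}]=E_P[\varphi(X_v)\mid X_t].
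\]
For $t=0$ this is trivial. The identity extends from $v\in D$ to all $v\in[t,T]$ by continuity of the paths. It then extends to all bounded Borel $\varphi$, since $\Phi$ is dense in $L^2(m_v)$.
\end{proof}

\subsubsection{Markov version of the relaxed model}

Let $\beta$ and $\alpha$ be Borel functions on $[0,T]\times\R^d$, with values in $\R^d$ and in the nonnegative symmetric matrices. Put $\mathcal Lf=\beta\cdot\nabla f+\frac12\tr(\alpha D^2f)$. Let $(m_t)$ be a continuous curve in $\PP(\R^d)$ such that
\begin{equation}\label{FP}
\int_0^T\!\!\int(|\beta|+|\alpha|)\,dm_t\,dt<\infty,\qquad
\int f\,dm_t=\int f\,dm_0+\int_0^t\!\!\int\mathcal Lf(r,\cdot)\,dm_r\,dr
\end{equation}
for all $t$ and $f\in C_c^\infty(\R^d)$. Let $K$ be the set of laws on $\Omega$ with marginals $(m_t)$ under which
\[
M^f_t=f(X_t)-\int_0^t\mathcal Lf(r,X_r)\,dr
\]
is a martingale for every such $f$. The superposition principle \cite[Theorem 2.5]{Tr} states that $K$ is not empty under these assumptions.

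\begin{proposition}\label{super}
Under \eqref{FP}, the set $K$ is stable. In particular it contains a Markov law.
\end{proposition}

\begin{proof}
\emph{Tightness.} Under $P\in K$, the process $X$ is a continuous semimartingale with drift $\beta(t,X_t)$ and covariance $\alpha(t,X_t)$. Put $\Gamma_n=\{|\beta|+|\alpha|>n\}$ and
\[
Y^n_t=\int_0^t1_{\Gamma_n}(r,X_r)\,dX_r,\qquad e_n=\int_0^T\!\!\int1_{\Gamma_n}(|\beta|+|\alpha|)\,dm_t\,dt .
\]
Then $e_n\to0$, and Doob's inequality gives $E_P\sup_t|Y^n_t|\le C(e_n+\sqrt{e_n})$. The process $X-Y^n$ has initial law $m_0$ and coefficients bounded by $n$. Its increments over $[r,t]$ therefore have fourth moment at most $C_n(t-r)^2$. None of these bounds depends on $P$. By Kolmogorov's criterion the laws of $X-Y^n$, $P\in K$, are tight for each $n$. Since $Y^n$ is uniformly small in probability, $K$ is tight.

\emph{Closedness.} The laws with marginals $(m_t)$ form a closed set. Let $r<t$ and let $F$ be a bounded continuous function of the path on $[0,r]$. Approximate $\mathcal Lf$ in $L^1(m_t(dx)\,dt)$ by bounded continuous functions. This exhibits $P\mapsto E_P[F(M^f_t-M^f_r)]$, on that closed set, as a uniform limit of continuous maps. So $K$ is closed.

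\emph{Concatenation.} Let $P,Q\in K$. Under $P\otimes_sQ$ the marginals are $(m_t)$ and $M^f$ is a martingale on $[0,s]$. For $s\le r<t$, \eqref{glue} gives
\[
E_{P\otimes_sQ}[M^f_t-M^f_r\mid\F_{0,r}]=E_Q[M^f_t-M^f_r\mid\F_{s,r}]=0 .
\]
So $P\otimes_sQ\in K$. This argument only uses that $Q$ solves the martingale problem on $[s,T]$ with marginals $(m_t)_{t\ge s}$.

The last assertion follows from Theorem \ref{select}.
\end{proof}

\begin{theorem}\label{mimic}
Let $\A$ be any Polish space and let $b,\sigma$ be Borel. Consider a relaxed control with marginals $(m_t)$ and occupation measure $\pi$ such that
\begin{equation}\label{int}
\int\big(|b|+|\sigma|^2\big)(t,x,m_t,a)\,\pi(dt,dx,da)<\infty .
\end{equation}
Then there is a relaxed feedback control with the same marginals and the same occupation measure, whose state is Markov. The two controls have the same cost whenever it is defined.
\end{theorem}

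\begin{proof}
Disintegrate $\pi=dt\,m_t(dx)\,q(t,x,da)$ and set
\begin{equation}\label{avg}
\beta(t,x)=\int_\A b(t,x,m_t,a)\,q(t,x,da),\qquad
\alpha(t,x)=\int_\A\sigma\sigma^*(t,x,m_t,a)\,q(t,x,da),
\end{equation}
with value $0$ on the $m_t(dx)\,dt$-null set where the integrals do not converge. Taking expectations in Definition \ref{relaxed} gives \eqref{FP}. Let $P$ be a Markov law from Proposition \ref{super}. Under $P$, the canonical process and $\mu_t=q(t,X_t,\cdot)$ form a relaxed control with marginals $(m_t)$ and occupation measure $\pi$. By \eqref{cost} its cost is unchanged.
\end{proof}

\begin{remark}
1) Theorem \ref{mimic} applies to the optimal controls of \cite[Theorems 2.2 and 2.3]{La}, where the actions are unbounded. There the state and the control have finite moments of some order $p\ge1$, the drift has linear growth, and $|\sigma|^2$ has growth of order at most $\min(2,p)$. This gives \eqref{int}. By the Burkholder--Davis--Gundy inequality it also bounds $E\sup_t|X_t|^p$ in terms of $(m,\pi)$, so the new control is admissible. If the original control is a strict feedback, so is the new one.

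2) Taking the drift and the diffusion coefficient themselves as the action, we see that the process of \cite{Gy,BS} which mimics the one-dimensional marginals of an It\^o process can be chosen Markov. With $\alpha=0$, Proposition \ref{super} gives a Markov representation of the continuity equation in every dimension. For dimension one, compare \cite{BJ}.
\end{remark}

\subsection{Existence of optimal controls with a Markov state}

We can now state the main result.

\begin{theorem}\label{main}
Assume that $\A$ is compact and that $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$ hold. There is a family of laws $P_{s,\zeta}$ on $C([s,T];\R^d)$, indexed by $(s,\zeta)\in[0,T]\times\PP(\R^d)$, with the following properties.
\begin{enumerate}
\item[(i)] Under $P_{s,\zeta}$, the canonical process is Markov and is the state of an optimal relaxed feedback control with initial condition $(s,\zeta)$.
\item[(ii)] If $s\le r\le T$ and $m_r$ is the marginal of $P_{s,\zeta}$ at time $r$, then the restriction of $P_{s,\zeta}$ to $[r,T]$ is $P_{r,m_r}$.
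\item[(iii)] If moreover $\sigma\sigma^*\ge cI$ for some $c>0$, then every $P_{s,\zeta}$ is strong Markov.
\end{enumerate}
\end{theorem}

By (i) and (ii), the conditional law under $P_{s,\zeta}$ of the path after $r$, given $\F_{s,r}$, is $P_{r,m_r}(\,\cdot\mid X_r)$. The family is thus a nonlinear Markov process in the sense of McKean \cite{McK,RR}. The example above shows that the conclusion of (iii) can fail without ellipticity.

Two more lemmas precede the proof. Let $\mathcal A(s,\zeta)$ be the set of pairs $(m,\pi)$ such that $m\in C([s,T];\PP(\R^d))$, $\pi$ is a measure on $[s,T]\times\R^d\times\A$ with $(t,x)$-marginal $m_t(dx)\,dt$, and
\begin{equation}\label{euler}
\int f\,dm_t=\int f\,d\zeta+\int1_{[s,t]}(r)\,L^{m_r}f(r,x,a)\,\pi(dr,dx,da)
\end{equation}
for all $t\in[s,T]$ and $f\in C_c^\infty(\R^d)$. Every relaxed control defines such a pair. Conversely, for such a pair, every law in the set $K$ associated with $m$ and \eqref{avg} defines a feedback control with marginals $m$ and occupation measure $\pi$.

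The first lemma applies Krylov's successive minimization to these pairs instead of path laws, in the manner of the flow selections of \cite{Re}.

\begin{lemma}\label{flow}
For every $z=(s,\zeta)$ one can choose a minimizer $(m^z,\pi^z)$ of \eqref{cost} over $\mathcal A(z)$ such that, for every $r\in[s,T]$, its restriction to $[r,T]$ is the pair chosen for $z_r=(r,m^z_r)$.
\end{lemma}

\begin{proof}
The case $s=T$ is trivial, so let $s<T$. Fix an action $a_0$ and consider the Euler schemes for \eqref{sde} with $u\equiv a_0$. Their laws are tight because the coefficients are bounded. By continuity of the coefficients, the marginals of any limit satisfy \eqref{euler} with $\pi=dt\,m_t(dx)\,\delta_{a_0}(da)$. So $\mathcal A(z)$ is not empty.

Equip $\mathcal A(z)$ with uniform convergence of $m$ and weak convergence of $\pi$. Let $(m^n,\pi^n)$ be a sequence in it. Each $m^n$ is the marginal flow of a process with initial law $\zeta$ and uniformly bounded drift and covariance. These processes are tight, so along a subsequence $m^n\to m$ uniformly. Since $\A$ is compact, we may also assume $\pi^n\to\pi$, and $\pi$ has marginal $m_t(dx)\,dt$. If $F$ is bounded and continuous, then $F(r,x,m^n_r,a)\to F(r,x,m_r,a)$ uniformly on compact sets of $(r,x,a)$. As the time marginals are Lebesgue measure,
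\[
\int1_{[s,t]}(r)F(r,x,m^n_r,a)\,d\pi^n\longrightarrow\int1_{[s,t]}(r)F(r,x,m_r,a)\,d\pi .
\]
Hence $\mathcal A(z)$ is compact and $J$ is continuous on it.

Fix bounded continuous functions $\psi_1,\psi_2,\dots$ which separate the finite measures on $[0,T]\times\R^d\times\A$. Put $I_0=J$ and $I_k=\int\psi_k\,d\pi$. Minimizing $I_0,I_1,\dots$ successively gives a decreasing sequence of nonempty compact sets. Their intersection is a single pair $(m^z,\pi^z)$, since $\pi$ determines the continuous curve $m$. This is the pair for which $(I_k)_{k\ge0}$ is smallest in the lexicographic order.

Its restriction to $[r,T]$ belongs to $\mathcal A(z_r)$. If this restriction were not the pair chosen for $z_r$, we could substitute that pair on $[r,T]$. The result would lie in $\mathcal A(z)$. Each $I_k$ is the sum of a contribution from $[s,r]$ and the corresponding functional on $[r,T]$, so the new sequence $(I_k)$ would be lexicographically smaller. This is impossible.
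\end{proof}

The second lemma adapts the oscillation argument of Krylov and Safonov \cite{KS} to functions which are only defined almost everywhere.

\begin{lemma}\label{strong}
Let $\beta,\alpha$ be bounded and Borel, with $\alpha\ge cI$ for some $c>0$. Then every Markov solution $P$ of the martingale problem for $\mathcal L$ is strong Markov.
\end{lemma}

\begin{proof}
\emph{Step 1. An occupation estimate.} There is $\kappa\in(0,1)$, depending only on $d$, $c$ and the bounds on $\alpha,\beta$, with the following property. Let $R\le1$ and let $Y$ solve the martingale problem from $(t,y)$. Let $\tau$ be the exit time of $(r,Y_r)$ from $[t,t+2R^2)\times B_R(y)$. Let $\Gamma$ be a Borel subset of $(t+R^2,t+2R^2)\times B_R(y)$ which fills a fraction at least $2^{-d-2}$ of its volume. Then
\begin{equation}\label{occ}
\text{Prob}\Big(\int_t^\tau1_\Gamma(r,Y_r)\,dr>0\Big)\ge\kappa .
\end{equation}

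This estimate is known, and we recall how it follows from \cite[Theorem 1.2]{Kr12}. That theorem concerns a function $w\ge0$, continuous on $[0,2]\times\overline B_1$ and $C^{1,2}$ inside, such that $\partial_tw+\mathcal L'w=-f\le0$. Here $\mathcal L'$ is any operator with measurable coefficients obeying our bounds. It asserts that
\[
\big|\{f\ge1\}\cap((1,2)\times B_1)\big|\le C\,w(0,0)^\gamma,
\]
where $C,\gamma>0$ depend only on $d$ and the bounds.

By scaling we may take $R=1$ and $(t,y)=(0,0)$. Let $f$ be smooth, with $0\le f\le1$ and compact support in $(1,2)\times B_1$. By the Evans--Krylov theory \cite{Kr87}, the Bellman equation
\[
\partial_tw+\min_{\alpha',\beta'}\big(\beta'\cdot\nabla w+\tfrac12\tr(\alpha'D^2w)\big)=-f
\]
has a classical solution $w\ge0$ in $(-1,2)\times B_1$ with zero terminal and lateral values. The minimum is over all $\alpha',\beta'$ obeying our bounds. A measurable choice of minimizers defines an operator $\mathcal L'$ as above, while It\^o's formula gives $w(0,0)\le E\int_0^\tau f(r,Y_r)\,dr$. Hence the finite measure $G(\Gamma)=E\int_0^\tau1_\Gamma(r,Y_r)\,dr$ satisfies $G(\Gamma)\ge(|\Gamma|/C)^{1/\gamma}$ for open $\Gamma\subset(1,2)\times B_1$. By outer regularity of $G$ this holds for Borel $\Gamma$. The time spent in $\Gamma$ is at most $1$, and \eqref{occ} follows.

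\emph{Step 2. Decay of oscillations.} Take the initial time to be $0$ and fix a test $(\varphi,v)$ with $v>0$. Let $M$ be a right-continuous version of $E[\varphi(X_v)\mid\F_{0,t+}]$. Outside a countable set of times, $M_t=E[\varphi(X_v)\mid\F_{0,t}]$ a.s. By the Markov property there is a bounded Borel function $H$ such that
\begin{equation}\label{MH}
M_t=H(t,X_t)\qquad dt\otimes P\text{-a.e. on }[0,v]\times\Omega .
\end{equation}
Indeed, take the conditional expectation of $\varphi(X_v)$ given $(t,X_t)$ under $dt\otimes P$.

Essential bounds and oscillations of $H$ will refer to the measure $\nu=m_t(dx)\,dt$, the oscillation on a null set being $0$. Put $C_R=[t_0,t_0+R^2)\times B_R(x_0)$, where $t_0\ge0$, $R\le1$ and $t_0+4R^2\le v$. We claim that
\begin{equation}\label{osc}
\osc(H,C_{R/2})\le(1-\kappa/2)\osc(H,C_{2R}).
\end{equation}
We may assume $\nu(C_{2R})>0$. Let $\ell_-$ and $\ell_+$ be the essential infimum and supremum of $H$ on $C_{2R}$, and let $\ell$ be their mean. By \eqref{MH} and right continuity, almost surely $M_r\ge\ell_-$ whenever $(r,X_r)\in C_{2R}$. Changing the signs of $\varphi$ and $H$ if necessary, we may assume that
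\[
\Gamma=\{H\ge\ell\}\cap\big((t_0+\tfrac54R^2,\,t_0+2R^2)\times B_{R/2}(x_0)\big)
\]
has at least half the Lebesgue measure of the cylinder in this formula.

For every $(t,y)\in C_{R/2}$, the set $\Gamma$ meets the requirements of Step 1, and $[t,t+2R^2]\times\overline B_R(y)\subset C_{2R}$. Fix $t$ and work on the event $\{(t,X_t)\in C_{R/2}\}$. Define $\tau$ as in Step 1 with $y=X_t$, and put
\[
\theta=\tau\wedge\inf\{r\ge t:\ M_r\ge\ell\}.
\]
Then $M_\theta\ge\ell_-$. Conditionally on $\F_{0,t}$, the process solves the martingale problem from $(t,X_t)$. By \eqref{occ} and \eqref{MH}, we have $M_\theta\ge\ell$ with conditional probability at least $\kappa$. For almost every $t$, optional stopping therefore gives, on the event considered,
\[
H(t,X_t)=E[M_\theta\mid\F_{0,t}]\ge\ell_-+\tfrac\kappa2(\ell_+-\ell_-).
\]
This proves \eqref{osc}.

\emph{Step 3. Conclusion.} Iterating \eqref{osc}, we find that $\osc(H,C_R)\to0$ as $R\to0$, uniformly in $x_0$ and $t_0\in[0,v']$, for every $v'<v$. Use the countably many cylinders with rational $t_0,x_0,R$. We obtain a set $S$ of full $\nu$-measure in $[0,v)\times\R^d$ such that $H$ is uniformly continuous on $S\cap\{t\le v'\}$ for every $v'<v$. Thus $H|_S$ extends to a continuous function $\widetilde H$ on the closure of $S$ in $[0,v)\times\R^d$. Almost every path $(t,X_t)_{t<v}$ stays in this closure. By \eqref{MH} and right continuity, almost surely $M_t=\widetilde H(t,X_t)$ for all $t<v$. Hence, for every stopping time $\tau$,
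\begin{equation}\label{sm}
E[\varphi(X_v)\mid\F_{0,\tau+}]=\widetilde H(\tau,X_\tau)\qquad\text{on }\{\tau<v\}.
\end{equation}

Finally, consider a product $\prod_i\varphi_i(X_{\tau\vee v_i})$ with $v_1<\dots<v_k$. On the event that $v_j$ is the first of these times to exceed $\tau$, the factors with $i<j$ are functions of $X_\tau$. By the Markov property at $v_j$, the product of the other factors may be replaced, in the conditional expectation given $\F_{0,\tau+}$, by a function of $X_{v_j}$. By \eqref{sm} this conditional expectation is a function of $(\tau,X_\tau)$. The same is obvious on $\{\tau\ge v_k\}$. A monotone class argument completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $z=(s,\zeta)$ take $(m^z,\pi^z)$ and $z_r$ from Lemma \ref{flow}. Let $K(z)$ be the set of laws on $C([s,T];\R^d)$ associated with $m^z$ and the coefficients \eqref{avg} of $\pi^z$. It does not depend on the version of the kernel $q$, because the marginals are prescribed. Every element of $K(z)$ is the law of the state of an optimal feedback control. By Proposition \ref{super}, $K(z)$ is compact and contains a Markov law. Any choice of such laws satisfies (i), and satisfies (iii) by Lemma \ref{strong}. It remains to make a choice which satisfies (ii).

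By Lemma \ref{flow}, restriction to $[r,T]$ maps $K(z)$ into $K(z_r)$. By the proof of Proposition \ref{super}, $P\otimes_rQ\in K(z)$ whenever $P\in K(z)$ and $Q\in K(z_r)$.

Consider the families of Markov laws $P_z\in K(z)$, indexed by some set $\mathcal D$ of initial conditions, with the following property: if $z=(s,\zeta)\in\mathcal D$ and $r\in[s,T]$, then $z_r\in\mathcal D$ and $P_{z_r}$ is the restriction of $P_z$ to $[r,T]$. Order these families by extension. By Zorn's lemma there is a maximal one. Suppose that some $z=(s,\zeta)$ is not in its index set $\mathcal D$, and let
\[
I=\{r\in[s,T]:\ z_r\in\mathcal D\}.
\]
This set is empty or is an interval containing $T$. We construct a Markov law $P\in K(z)$ whose restriction to $[r,T]$ is $P_{z_r}$ for all $r\in I$.

Choose a Markov law $P^0\in K(z)$. If $I$ is empty, take $P=P^0$. Otherwise put $r_*=\inf I$ and choose $r_n\in I$ decreasing to $r_*$, with $r_n=r_*$ if $r_*\in I$. Let $Q\in K(z)$ be a cluster point of $P^0\otimes_{r_n}P_{z_{r_n}}$. For each $r\in I$, the restriction of $Q$ to $[r,T]$ is the Markov law $P_{z_r}$. By \eqref{lim}, the restriction of $Q$ to $[r_*,T]$ is Markov. By \eqref{cases}, $P=P^0\otimes_{r_*}Q$ is Markov, and it has the required restrictions.

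Assign to each $z_r$, $s\le r\le T$, the restriction of $P$ to $[r,T]$. This strictly enlarges the maximal family, a contradiction. Hence $\mathcal D$ contains every initial condition, and (ii) holds.
\end{proof}

We end by transferring the result to sliding and strict controls. The reduction uses Carath\'eodory's theorem, as in \cite[Proposition 2.19 and Corollary 2.20]{BMM}. Here it is applied to the feedback, so the law of the state does not change.

\begin{proposition}\label{sliding}
Under the assumptions of Theorem \ref{main}, let $p=d+d(d+1)/2+2$. The optimal feedback associated with $P_{s,\zeta}$ can be taken of the form $\sum_{i=1}^p\lambda_i(t,x)\delta_{u_i(t,x)}$, with Borel weights $\lambda_i$ and Borel actions $u_i$. On an extension of the space carrying independent Brownian motions $W^i$, the Markov process $X$ then solves
\[
dX_t=\sum_{i=1}^p\lambda_i\,b(t,X_t,m_t,u_i)\,dt+\sum_{i=1}^p\lambda_i^{1/2}\sigma(t,X_t,m_t,u_i)\,dW^i_t,
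\]
where $\lambda_i$ and $u_i$ are evaluated at $(t,X_t)$.
\end{proposition}

\begin{proof}
Let $q$ be the optimal feedback. The function $F(t,x,a)=(b,\sigma\sigma^*,h)(t,x,m_t,a)$ takes values in a space of dimension $p-1$. Its average $\overline F(t,x)$ under $q(t,x,\cdot)$ lies in the convex hull of the compact set $F(t,x,\A)$. By Carath\'eodory's theorem, the equation
\[
\sum_{i=1}^p\lambda_iF(t,x,u_i)=\overline F(t,x)
\]
has a solution $(\lambda,u)$ in the product of the simplex and $\A^p$. This product is compact, the left side is continuous and the right side is Borel. Filippov's implicit function theorem \cite[Theorem 18.17]{AB} gives a Borel solution. The averaged coefficients \eqref{avg} and the cost are unchanged, so $P_{s,\zeta}$ is the law of an optimal state for the new feedback. The equation is the usual Brownian representation of a solution of the martingale problem.
\end{proof}

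\begin{corollary}
Suppose in addition that, for every $(t,x,m)$, the set
\[
\big\{\big(b(t,x,m,a),\,\sigma\sigma^*(t,x,m,a),\,y\big):\ a\in\A,\ y\ge h(t,x,m,a)\big\}
\]
is convex. Then each Markov law $P_{s,\zeta}$ is the law of a weak solution of \eqref{sde} driven by an optimal strict feedback control $u_t=u(t,X_t)$.
\end{corollary}

\begin{proof}
By convexity and the preceding proof, the equation $F(t,x,a)+(0,0,e)=\overline F(t,x)$ has a solution $(a,e)\in\A\times[0,2\|h\|_\infty]$. The same selection theorem gives a Borel solution $(u(t,x),e(t,x))$. The feedback $\delta_{u(t,x)}$ has the same coefficients \eqref{avg} as $q$, and its cost under $P_{s,\zeta}$ is no larger. It is therefore optimal.
\end{proof}

\section{Conclusion}

For bounded continuous data and a compact action space, the relaxed mean-field control problem has an optimal feedback control with a Markov state, even when the diffusion is controlled and degenerate. The optimal laws can be chosen consistently in time. They are strong Markov under uniform ellipticity, while a degenerate problem may have no strong Markov optimal state. The argument uses Zorn's lemma and Baire's theorem. It does not identify a particular optimal law, and we do not claim that $P_{s,\zeta}$ depends measurably on $(s,\zeta)$.

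\end{document}
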